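# Inequalities for copula-based Wasserstein dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2-Wasserstein dependence of De Keyser and Gijbels attaches a number to every subfamily of $k$ random vectors. We ask which relations hold between these numbers before normalization. We show that a set function arises in this way if and only if it vanishes on singletons and satisfies the fractional Shearer inequalities. The attainable region is thus an explicit polyhedral cone for every $k$. Supermodularity, the basic inequality of information theory, holds for two subfamilies sharing one scalar variable, but can fail by an arbitrary factor, in its increment form, when they share two. Nevertheless, in every dimension the squared distance from a copula to independence is within a factor $4$ of its multi-information integrated over noise levels. Every linear information inequality therefore holds for scalar variables up to that factor. For the Bures–Wasserstein versions, the joint dependence is at most $4$ times the sum of the pairwise dependences, and this constant is optimal.

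*Keywords:* Copula, Information inequality, Multi-information, Supermodularity, Wasserstein dependence

## 1. Introduction

Optimal transport offers a way of measuring dependence through the distance between a joint law and a product law. For two random vectors, this was developed in [15, 16], see [4] for a survey. De Keyser and Gijbels [7] extended the coefficients of [15] to $k$ random vectors on the copula scale. More recently, Schrott [18] and Ansari [1] found the couplings farthest from independence for standard normal margins and for bivariate copulas, respectively. These results concern the largest value of a single coefficient.

With $k\ge3$ vectors, a different question appears. Each subfamily has its own dependence, and the applications in [7] compare pairs with triples and merge groups into larger ones. How are these values related? The relation proved in [7] is their Axiom (A4): the non-normalized dependence does not decrease when a vector is added. For the multi-information [19], which uses the Kullback–Leibler divergence instead, much more is known. It satisfies the fractional Shearer inequalities [12], it is supermodular, and it obeys further inequalities [20]. From four variables on, no finite list of linear inequalities describes the entropy region [13].

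The purpose of this article is to answer the corresponding question for Wasserstein dependence. We determine the attainable region exactly, for every $k$: the Shearer inequalities hold, and nothing else does. We then study what is gained for scalar variables and for Gaussian copulas. The main tool for scalar variables is a two-sided, dimension-free comparison of the Wasserstein distance with an integral of relative entropies.

Several ingredients are borrowed. The cone that we obtain is known in game theory, and we use its representation by Kalai and Zemel [10]. The lower entropy bound is an integrated form of the evolution variational inequality [6]. The upper bound uses Föllmer's drift [8], which was applied to transport inequalities in [11, 14], and it sharpens the negative Sobolev bound of Peyre [17] for the uniform law. Supermodularity of the Bures–Wasserstein versions is a known matrix inequality [2, 9].

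The paper is organized as follows. Section 2 describes the attainable region. Section 3 treats supermodularity and the comparison with multi-information. Gaussian copulas are the subject of Section 4, and Section 5 lists what remains open. The proofs are collected in the Appendix.

## 2. The attainable region of 2-Wasserstein dependence

Let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_k)$, where $\mathbf X_i$ has $d_i$ continuous margins, and write $[k]=\{1,\dots,k\}$ and $\mathbb I=[0,1]$. Let $\mathbf U=(\mathbf U_1,\dots,\mathbf U_k)$ be distributed according to the copula of $\mathbf X$. For $S\subseteq[k]$, denote by $\mu_S$ the law of $\mathbf U_S=(\mathbf U_i)_{i\in S}$. The uniform law on a unit cube of any dimension is denoted by $\lambda$. Recall that $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E\|\mathbf U-\mathbf V\|^2$ over all couplings of $\mathbf U\sim\mu$ and $\mathbf V\sim\nu$.

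**Definition 1.** Given reference laws $\nu_i$ on $\mathbb I^{d_i}$, put $\nu_S=\prod_{i\in S}\nu_i$. The *dependence profile* of $\mathbf X$ is the set function
$$
T(S)=W_2^2(\mu_S,\nu_S)-\sum_{i\in S}W_2^2(\mu_i,\nu_i),\qquad T(\emptyset)=0.
$$
We write $T_1$ when $\nu_i=\lambda$ for all $i$, and $T_2$ when $\nu_i=\mu_i$ for all $i$.

The values $T_1(S)$ and $T_2(S)$ are the numerators of the coefficients $\mathcal D_1$ and $\mathcal D_2$ of [7]. As denominator we always take the supremum over all laws with the same group marginals. We abbreviate $T(\{1,2\})$ to $T(12)$, and so on.

**Definition 2.** Let $\mathcal B_k$ be the set of real functions $v$ on the subsets of $[k]$ that vanish on sets with at most one element and satisfy the *fractional Shearer inequalities*: for every $S\subseteq[k]$,
$$
\sum_{\emptyset\ne A\subseteq S}\alpha_A\,v(A)\le v(S)\quad\text{whenever }\alpha_A\ge0\text{ and }\sum_{A\ni i}\alpha_A\le1\text{ for all }i\in S.\tag{1}
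$$

These are the zero-normalized totally balanced games. They are non-negative and increasing. It suffices to impose (1) at the vertices of the polytope of weights, so $\mathcal B_k$ is a rational polyhedral cone. Theorem 1, proved in Appendix A, identifies it as the attainable region.

**Theorem 1.** *For $k\ge2$ and a real function $v$ on the subsets of $[k]$, the following are equivalent:*

- *(a) $v=T$ for some dimensions $d_1,\dots,d_k$, some copula and some reference laws;*
- *(b) $v=T_2$ for some dimensions $d_1,\dots,d_k$ and some copula;*
- *(c) $v\in\mathcal B_k$.*

*Moreover, the profiles $T_2$ of copulas with a smooth positive density are dense in $\mathcal B_k$.*

By the last statement, assuming absolute continuity, as is done in [7], produces no further non-strict linear inequality. Recall that $v$ is *supermodular* if
$$
v(A)+v(B)\le v(A\cup B)+v(A\cap B)\qquad\text{for all }A,B\subseteq[k].\tag{2}
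$$
Suppose that (2) holds and that $v$ vanishes on sets with at most one element. Removing one leaf at a time then gives, for every tree $\mathcal T$ on $[k]$,
$$
\sum_{\{i,j\}\in\mathcal T}v(ij)\le v([k]).\tag{3}
$$
Example 1 shows how far a profile can be from satisfying this.

**Example 1.** For $k=3$, the only restrictions on the four non-negative values are
$$
T(123)\ge\max\Big\{T(12),\,T(13),\,T(23),\,\tfrac12\big(T(12)+T(13)+T(23)\big)\Big\}.
$$
For general $k$, let $v(S)=1$ if $1\in S$ and $|S|\ge2$, and $v(S)=0$ otherwise. Then $v\in\mathcal B_k$. Hence there are independent vectors $\mathbf X_2,\dots,\mathbf X_k$ and a vector $\mathbf X_1$ with
$$
T_2(12)=\dots=T_2(1k)=T_2([k])=1.
$$
Inequality (3) fails by the factor $k-1$, the largest that monotonicity allows. The example also shows that the equality clause of Axiom (A4) can fail for singular reference laws.

## 3. Scalar variables

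When all $d_i=1$, the profiles $T_1$ and $T_2$ coincide. They give the squared distance from each marginal copula to the independence copula. The results of this section are proved in Appendix B.

### 3.1. Supermodularity

For disjoint $A$ and $B$, the numerator of $\mathcal D_1(\mathbf X_A;\mathbf X_B)$ equals $T_1(A\cup B)-T_1(A)-T_1(B)$. Supermodularity of $T_1$ thus means that adding variables to a group cannot decrease its non-normalized dependence with another group. Theorem 2 shows that this is true for a group of one variable and false for a group of two.

**Theorem 2.**

*(a) Let $A\cap B=\{i\}$, where $d_i=1$ and $\nu_i=\lambda$. Then, whatever the other dimensions and reference laws,*
$$
T(A)+T(B)\le T(A\cup B).
$$

*(b) Let $k=4$ and $d_1=\dots=d_4=1$. For every $\varepsilon>0$, there is a copula with a positive density such that*
$$
T_1(1234)-T_1(123)<\varepsilon\,\{T_1(124)-T_1(12)\}.
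$$

So for scalar variables, $T_1$ satisfies (3) in every dimension, and it is supermodular for all $k$-dimensional copulas if and only if $k\le3$.

**Remark 1.** Normalization does not remove the phenomenon in (b). For $A=\{1,2\}$ or $A=\{1,2,3\}$, the denominator of $\mathcal D_1(\mathbf X_A;X_4)$ lies in $[1/12,1/6]$. The upper bound follows by coupling $U_4$ with an independent uniform variable. For the lower bound, take $U_4=U_1$ and apply (a), noting that then $T_1(14)\ge\mathbb E(V_1-V_4)^2/2=1/12$ for independent uniform $V_1,V_4$. The copula in (b) therefore satisfies
$$
\mathcal D_1\big((X_1,X_2,X_3);X_4\big)<2\varepsilon\,\mathcal D_1\big((X_1,X_2);X_4\big).
$$
Adding one variable to a group can remove almost all of the measured dependence.

### 3.2. Comparison with multi-information

Although its increments can behave badly, the profile itself stays within a constant factor of a supermodular function. Let $\kappa(x)=\operatorname{dist}(x,2\mathbb Z)$, which folds the real line onto $\mathbb I$. For $\mathbf U$ with law $\rho$ on $\mathbb I^q$ and an independent standard normal vector $\mathbf N$, put
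$$
\mathbf U^{(t)}=\kappa(\mathbf U+\sqrt t\,\mathbf N),\tag{4}
$$
where $\kappa$ acts on each coordinate. This adds noise of variance $t$, reflected at the boundary, and it preserves uniform laws. For $t>0$, the law $\rho_t$ of $\mathbf U^{(t)}$ has a smooth positive density $f_t$. Write $H(\rho_t)=\int f_t\ln f_t\,d\lambda$.

**Theorem 3.** *For every $q\ge1$ and every probability law $\rho$ on $\mathbb I^q$,*
$$
\int_0^\infty H(\rho_t)\,dt\ \le\ W_2^2(\rho,\lambda)\ \le\ 4\int_0^\infty H(\rho_t)\,dt.
$$

Bounding $H$ by the $\chi^2$-divergence recovers the estimate $W_2(\rho,\lambda)\le2\|\rho-\lambda\|_{\dot H^{-1}}$ of [17]. That norm can be infinite, whereas the entropy integral always has the correct order.

The multi-information $I(S)$ is the Kullback–Leibler divergence of $\mu_S$ from $\prod_{i\in S}\mu_i$. Let $I_t(S)$ be the same quantity for $\mathbf U^{(t)}$. By an *information inequality*, we mean an inequality
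$$
\sum_Sa_S\,I(S)\le\sum_Sb_S\,I(S),\qquad a_S,b_S\ge0,\tag{5}
$$
that is valid whenever all its terms are finite. Examples are (2), (3) and the inequalities of [13, 20].

**Corollary 1.** *Suppose that $\mu_i=\lambda$ for all $i$, as is the case when all $d_i=1$. Then $T_1=T_2$ and*
$$
\int_0^\infty I_t(S)\,dt\le T_1(S)\le4\int_0^\infty I_t(S)\,dt\qquad\text{for all }S\subseteq[k].
$$
*Consequently, every information inequality (5) implies $\sum_Sa_ST_1(S)\le4\sum_Sb_ST_1(S)$.*

In particular, if the components within each group are independent, the factor $k-1$ of Example 1 drops to at most $4$, whatever the number and the sizes of the groups.

## 4. Gaussian copulas

Let $\mathbf X$ have a Gaussian copula with correlation matrix $\mathbf R$, and let $\mathbf R_0$ be the block diagonal part of $\mathbf R$. In this setting, [7] measures the distances between the laws of the normal scores. The numerators of the resulting Bures–Wasserstein coefficients are
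$$
T^{\mathrm G}_r(S)=2\Big\{\sum_{i\in S}\operatorname{tr}\big(\mathbf A_{ii}^{1/2}\big)-\operatorname{tr}\big(\mathbf A_S^{1/2}\big)\Big\},\qquad r\in\{1,2\}.
$$
Here $\mathbf A=\mathbf R$ for $r=1$, $\mathbf A=\mathbf R_0^{1/2}\mathbf R\mathbf R_0^{1/2}$ for $r=2$, and $\mathbf A_S$ is the principal submatrix formed by the blocks in $S$.

The identity $\int_0^\infty\ln(1+x/\sigma^2)\,d\sigma=\pi\sqrt x$ gives
$$
T_r^{\mathrm G}(S)=\frac2\pi\int_0^\infty\ln\frac{\prod_{i\in S}\det(\mathbf A_{ii}+\sigma^2\mathbf I)}{\det(\mathbf A_S+\sigma^2\mathbf I)}\,d\sigma.\tag{6}
$$
The integrand is twice the multi-information of $\mathcal N(\mathbf 0,\mathbf A_S+\sigma^2\mathbf I)$. Hence $T_r^{\mathrm G}$ satisfies every information inequality without loss, including the supermodularity known from [2, 9].

Theorem 4, proved in Appendix C, gives a bound in the opposite direction. No such bound holds for the Gaussian multi-information, which can be infinite while all its pairwise values are finite.

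**Theorem 4.** *For all $k\ge2$, all $d_1,\dots,d_k$, all correlation matrices $\mathbf R$ and $r\in\{1,2\}$,*
$$
T^{\mathrm G}_r([k])\le4\sum_{i<j}T^{\mathrm G}_r(ij).
$$
*No constant smaller than $4$ works for all $k$, even when all $d_i=1$.*

**Remark 2.** In Design 1 of [7, Section 5.2], an AR(1) series is cut into $k$ consecutive pairs. Based on simulations, the authors expect the Bures–Wasserstein coefficients to tend to zero as $k\to\infty$. This does not happen. The marginal blocks are equal, so by [7, Propositions 2 and 3] the denominator is $2(k-\sqrt k)\operatorname{tr}(\mathbf A_{11}^{1/2})$. Applying (3) to the path $1,\dots,k$ yields
$$
\mathcal D_r(\mathbf X_1;\dots;\mathbf X_k)\ge\frac{(k-1)(2-\sqrt2)}{k-\sqrt k}\,\mathcal D_r(\mathbf X_1;\mathbf X_2)\ge(2-\sqrt2)\,\mathcal D_r(\mathbf X_1;\mathbf X_2)>0.
$$

## 5. Discussion

We determined all relations between the non-normalized Wasserstein dependences of the subfamilies of $k$ random vectors, both for general reference laws and for $T_2$. For scalar variables, the information inequalities return up to a universal factor, and for the Bures–Wasserstein versions they return exactly. The distinction matters for variable clustering. Enlarging a cluster never decreases the Bures–Wasserstein numerator of $\mathcal D_1$ with another cluster, but a nonparametric version has no such guarantee.

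Two questions remain open. First, for $T_1$ with arbitrary group copulas, we have (1) and Theorem 2, but we do not know whether the profiles are dense in $\mathcal B_k$. Second, the best factor in the last assertion of Corollary 1 is unknown. It is at most $4$, and Theorem 2(b) shows that it exceeds $1$.

## Appendix A. Proof of Theorem 1

Clearly, (b) implies (a).

*(a) implies (c).* By definition, $T$ vanishes on sets with at most one element. Fix $S$, let $(\mathbf U_S,\mathbf V_S)$ be an optimal coupling of $\mu_S$ and $\nu_S$, and put
$$
a_i=\mathbb E\|\mathbf U_i-\mathbf V_i\|^2-W_2^2(\mu_i,\nu_i)\ge0.
$$
Restricting the coupling to $A\subseteq S$ gives $T(A)\le\sum_{i\in A}a_i$, with equality for $A=S$. Multiplying by $\alpha_A$ and summing proves (1).

*(c) implies (b).* We proceed in three steps.

**Step 1: reduction.** Concatenating two independent families group by group adds their profiles $T_2$, because $W_2^2$ is additive over products. The cone $\mathcal B_k$ is generated by finitely many rational functions $v$. It therefore suffices to realize all sufficiently small positive multiples of one rational $v\in\mathcal B_k$.

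We use the representation of [10]. For non-empty $S$, the maximum of the left side of (1) over the admissible weights is $v(S)$. By linear programming duality, there are rational $a_i^S\ge0$, $i\in S$, with $\sum_{i\in A}a^S_i\ge v(A)$ for all $A\subseteq S$ and equality for $A=S$. Put $a_i^S=v([k])$ for $i\notin S$. Since $v$ is increasing, $v(A)=\min_S\sum_{i\in A}a_i^S$ for every $A$. After rescaling $v$, we may thus assume that
$$
v(S)=\min_{1\le j\le m}\sum_{i\in S}a_{ij}
$$
with non-negative integers $a_{ij}$.

**Step 2: construction.** For a matrix $\mathbf b\in\{0,1\}^{k\times m}$, let $s(\mathbf b)=(-1)^{b_{11}+\dots+b_{1m}}$ if all rows of $\mathbf b$ are equal, and $s(\mathbf b)=0$ otherwise. Flipping all entries of one column replaces $s$ by $-s$. So for $\epsilon\in[0,1]$,
$$
P_\epsilon(\mathbf b)=2^{-km}\{1+\epsilon s(\mathbf b)\}
$$
is a probability law. Put $p=P_0(s=1)=P_0(s=-1)>0$.

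Let $\mathbf b\sim P_\epsilon$, and let $\theta_1,\dots,\theta_k$ be independent uniform variables, independent of $\mathbf b$. Let $\mathbf U_i$ consist of the coordinate $\theta_i$ and, for each $j$, of $a_{ij}$ copies of the pair
$$
\Big(\frac{\theta_i+b_{ij}}2,\ \frac{\theta_i+1-b_{ij}}2\Big).
$$
Under $P_0$, the $\mathbf U_i$ are independent and have uniform coordinates. Since $v(\{i\})=0$, there is a $j$ with $a_{ij}=0$. Flipping that column leaves $\mathbf U_i$ unchanged and reverses $s$, so the law of $\mathbf U_i$ does not depend on $\epsilon$. Hence the law of $\mathbf U$ under $P_\epsilon$ is a copula, and its law under $P_0$ is the product of the group marginals.

**Step 3: the profile.** Let $\mathbf u_S$ and $\mathbf u_S'$ be built from $(\boldsymbol\theta,\mathbf b)$ and $(\boldsymbol\theta',\mathbf b')$. The cross terms within each pair cancel, so
$$
\|\mathbf u_S-\mathbf u'_S\|^2\ge\delta_S(\mathbf b,\mathbf b'):=\frac12\sum_{i\in S}\sum_{j=1}^ma_{ij}|b_{ij}-b'_{ij}|,
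$$
with equality if $\boldsymbol\theta=\boldsymbol\theta'$.

For an upper bound, draw $\mathbf b\sim P_0$ and, if $s(\mathbf b)=-1$, flip column $j$ with probability $\epsilon$. The result has law $P_\epsilon$. Keeping $\boldsymbol\theta$ fixed and choosing the best $j$ gives $T_2(S)\le\epsilon p\,v(S)/2$.

For a lower bound, let $g(\mathbf b)=\min\{\delta_S(\mathbf b,\mathbf b'):s(\mathbf b')=-1\}$. It depends only on the entries $b_{ij}$ with $i\in S$ and $a_{ij}>0$, so it is a function of $\mathbf u_S$. Since $\delta_S$ satisfies the triangle inequality,
$$
g(\mathbf b)-g(\mathbf b')\le\|\mathbf u_S-\mathbf u_S'\|^2.
$$
We have $g=0$ on $\{s=-1\}$. On $\{s=1\}$ we have $g\ge v(S)/2$, because two matrices with constant columns and opposite signs differ in an entire column. Thus
$$
T_2(S)\ge\mathbb E_{P_\epsilon}g-\mathbb E_{P_0}g\ge\epsilon p\,v(S)/2.
$$
We conclude that $T_2=\epsilon p\,v/2$, which proves (b).

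Finally, the vector $\mathbf U^{(t)}$ in (4) has a smooth positive copula density, and $\|\mathbf U^{(t)}-\mathbf U\|\le\sqrt t\,\|\mathbf N\|$. By the triangle inequality for $W_2$, its profile $T_2$ converges to that of $\mathbf U$ as $t\to0$. ∎

## Appendix B. Proofs of the results of Section 3

### B.1. Proof of Theorem 2(a)

For a law $\rho$ on $\mathbb I$ with distribution function $F$, we have the known identity
$$
W_2^2(\rho,\lambda)=\int_0^1\{F^{-1}(u)-u\}^2du=\int_0^1\{F(y)-y\}^2dy.
$$
Indeed, both integrals equal the integral of $2|y-u|$ over the region between the graph of $F$ and the diagonal. Since $U_i$ is uniform, it follows for any random vector $\mathbf Z$ that
$$
J(\mathbf Z):=\mathbb E\,W_2^2\big(\mathrm{law}(U_i\mid\mathbf Z),\lambda\big)=\int_0^1\operatorname{Var}\{\mathbb P(U_i\le y\mid\mathbf Z)\}\,dy.
$$
This is one sixth of the coefficient of Azadkia and Chatterjee [3].

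Let $(\mathbf U_{A\cup B},\mathbf V_{A\cup B})$ be an optimal coupling of $\mu_{A\cup B}$ and $\nu_{A\cup B}$. Write $\mathbf V'=\mathbf V_{A\setminus\{i\}}$ and $\mathbf V''=\mathbf V_{B\setminus\{i\}}$, so that $V_i,\mathbf V',\mathbf V''$ are independent. Centred functions of $\mathbf V'$ are orthogonal to centred functions of $\mathbf V''$. Conditioning on $(\mathbf V',\mathbf V'')$ and then using Bessel's inequality gives
$$
\mathbb E(U_i-V_i)^2\ge J(\mathbf V',\mathbf V'')\ge J(\mathbf V')+J(\mathbf V'').\tag{B.1}
$$

Conditionally on $\mathbf V'$, couple $U_i$ monotonically with a uniform variable $\widetilde V_i$. Then $\widetilde V_i$ is independent of $\mathbf V'$, so $(\mathbf V',\widetilde V_i)\sim\nu_A$. Moreover, $\mathbb E(U_i-\widetilde V_i)^2=J(\mathbf V')$. Therefore
$$
W_2^2(\mu_A,\nu_A)\le\mathbb E\|\mathbf U_{A\setminus\{i\}}-\mathbf V'\|^2+J(\mathbf V').
$$
Adding the same bound for $B$ and using (B.1), we obtain
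$$
W_2^2(\mu_A,\nu_A)+W_2^2(\mu_B,\nu_B)\le W_2^2(\mu_{A\cup B},\nu_{A\cup B}).
$$
As $W_2(\mu_i,\nu_i)=0$, this is the claim. ∎

### B.2. Proof of Theorem 2(b)

We first work on the torus $\mathbb R^2/\mathbb Z^2$, with distance $d_{\mathbb T}$ and Wasserstein distance $W_{\mathbb T}$. Let $u$ be smooth and periodic, with $\mathbf I+\nabla^2u$ positive definite. Then $\mathbf y\mapsto\mathbf y+\nabla u(\mathbf y)$ transports the probability density $\rho=\det(\mathbf I+\nabla^2u)$ to $\lambda$, and (see [5])
$$
W_{\mathbb T}^2(\rho,\lambda)=\int\|\nabla u\|^2\rho.\tag{B.2}
$$
To verify optimality, put $u^c(\mathbf w)=\min_{\mathbf y\in\mathbb R^2}\{\|\mathbf y-\mathbf w\|^2/2+u(\mathbf y)\}$. Then $u^c(\mathbf w)-u(\mathbf y)\le d_{\mathbb T}^2(\mathbf y,\mathbf w)/2$, and the left side equals $\|\nabla u(\mathbf y)\|^2/2$ at $\mathbf w=\mathbf y+\nabla u(\mathbf y)$.

**Step 1: two radial potentials.** Let $r$ be the distance to the centre of the unit square. Let $\beta$ be smooth, with compact support in $(0,1/4)$ and $|\beta'|<1$. For $x\in\{-1,1\}$, define a radial function $u_x$ by
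$$
u_x'(r)=\sqrt{r^2+x\beta(r^2)}-r,\qquad u_x=0\ \text{ for }r\ge1/2,
$$
and extend it periodically. The eigenvalues $1+u_x''$ and $1+u_x'/r$ of $\mathbf I+\nabla^2u_x$ are positive, and their product is $\rho_x=1+x\beta'(r^2)$. In particular, $\rho_1+\rho_{-1}=2$.

Put $h=(u_1+u_{-1})/2$ and $a=1+\partial_2^2h$. We claim that $\int a^2$ can be made arbitrarily large. On the square, $h$ is radial with compact support, so Plancherel's theorem gives
$$
\int a^2-1=\int(\partial_2^2h)^2=\frac38\int\|\nabla^2h\|_{\mathrm F}^2\ge\frac{3\pi}4\int_0^{1/2}h''(r)^2\,r\,dr.
$$
Let $\beta$ tend uniformly to $\beta_0(s)=\min(s,1/8-s)_+$, for example through mollifications of $(1-\delta)(\beta_0-\delta)_+$ with $\delta\to0$. On $(1/4,1/\sqrt8)$, the function $h'$ then converges uniformly to
$$
\tfrac12\Big(1/\sqrt8+\sqrt{2r^2-1/8}\Big)-r.
$$
The derivative of this limit is not square integrable near $r=1/4$. By weak compactness in $L^2$, the integrals $\int h''(r)^2r\,dr$ cannot stay bounded. We fix $\beta$ with $\int a^2>2/\varepsilon$.

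**Step 2: a second perturbation.** Let $c(y_1)=\cos(2\pi ny_1)$ for an integer $n$, and let $\xi=\eta c$. For small $\eta>0$ and $x,z\in\{-1,1\}$, formula (B.2) applies to $u_x+z\xi$, with density
$$
\rho_{xz}=\rho_x+z\xi''(1+\partial_2^2u_x).
$$
The average of $\rho_{xz}$ over $z$ is $\rho_x$, and its average over $x$ is $1+za\xi''$. Define
$$
J_{34}=\frac14\sum_{x,z}W_{\mathbb T}^2(\rho_{xz},\lambda),\qquad J_3=\frac12\sum_xW_{\mathbb T}^2(\rho_x,\lambda),\qquad J_4=\frac12\sum_zW_{\mathbb T}^2(1+za\xi'',\lambda).
$$
By (B.2),
$$
J_{34}-J_3=\frac12\sum_x\int\Big\{(\xi')^2\rho_x+2\xi'\xi''\,\partial_1u_x\,(1+\partial_2^2u_x)\Big\}.
$$
Integrate the second term by parts, first in $y_1$ and then in $y_2$. It becomes
$$
-\int(\xi')^2\big\{\partial_1^2u_x(1+\partial_2^2u_x)-(\partial_1\partial_2u_x)^2\big\}=-\int(\xi')^2\big(\rho_x-1-\partial_2^2u_x\big).
$$
Since $\int(\xi')^2\partial_2^2u_x=0$, we obtain
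$$
J_{34}-J_3=\int(\xi')^2=2\pi^2n^2\eta^2.\tag{B.3}
$$

Next we bound $J_4$ from below. Let $w=W_{\mathbb T}(1+za\xi'',\lambda)$ and $\varphi=ac$. Taylor's formula along an optimal coupling, expanded at the uniformly distributed point, gives
$$
4\pi^2n^2\eta\int a^2c^2=\Big|\int\varphi\,a\,\xi''\Big|\le\|\nabla\varphi\|_{L^2(\lambda)}\,w+\tfrac12\sup\|\nabla^2\varphi\|\,w^2.
$$
Hence
$$
\liminf_{\eta\to0}\frac{J_4}{\eta^2}\ge\frac{\big(4\pi^2n^2\int a^2c^2\big)^2}{\int\|\nabla(ac)\|^2}.
$$
As $n\to\infty$, the right side is $(1+o(1))\,2\pi^2n^2\int a^2$. In view of (B.3) and the choice of $\beta$, we can fix first $n$ and then $\eta$ such that
$$
J_{34}-J_3<\varepsilon J_4.\tag{B.4}
$$

**Step 3: the copula.** Let $U_3,U_4$ be independent and uniform, and let $x,z$ be the signs of $U_3-1/2$ and $U_4-1/2$. Given $(U_3,U_4)$, let $\mathbf Y$ have density $\rho_{xz}$ on $\mathbb I^2$. Unconditionally, $\mathbf Y$ is uniform. For an independent $\mathbf K$, uniform on $\{0,\dots,N-1\}^2$, put $(U_1,U_2)=(\mathbf K+\mathbf Y)/N$. Then $(U_1,\dots,U_4)$ has a positive copula density, and $T_1(12)=0$.

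The map $\mathbf y\mapsto\mathbf y+\nabla(u_x+z\xi)(\mathbf y)$ sends the unit square onto itself, since $u_x$ vanishes near the boundary and $\xi'(0)=\xi'(1)=0$. Applying it to $\mathbf Y$, while keeping $\mathbf K,U_3,U_4$ fixed, shows that
$$
N^2\,T_1(1234)\le J_{34}.
$$

Now let $(V_1,V_2,V_3)\sim\lambda$ be optimally coupled with $(U_1,U_2,U_3)$, and let $\mathbf W=N(V_1,V_2)$ modulo $1$. Then $\mathbf W$ is uniform and independent of $V_3$. Moreover,
$$
\mathbb E\,d_{\mathbb T}^2(\mathbf Y,\mathbf W)\le N^2T_1(123),\qquad\mathbb E(U_3-V_3)^2\le T_1(123)\le J_{34}/N^2.
$$
In any weak limit of $(\mathbf Y,U_3,\mathbf W,V_3)$ as $N\to\infty$, we thus have $V_3=U_3$, so that $\mathbf W$ is uniform and independent of $U_3$. Conditioning on $U_3$ gives $\liminf_NN^2T_1(123)\ge J_3$. In the same way, $\liminf_NN^2T_1(124)\ge J_4$. Together with (B.4), these bounds prove the claim for large $N$. ∎

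### B.3. Proof of Theorem 3 and Corollary 1

**Reduction to a torus.** Let $m$ be the uniform probability law on $(\mathbb R/2\mathbb Z)^q$. Let $\bar\rho$ be the law on this torus obtained by giving independent fair signs to the coordinates of $\mathbf U\sim\rho$. Then $W_2(\bar\rho,m)=W_2(\rho,\lambda)$. Indeed, a coupling on the cube lifts by using the same signs for both points, and a coupling on the torus is folded back by the $1$-Lipschitz map $\kappa$.

The convolution $\bar\rho_t$ of $\bar\rho$ with $\mathcal N(\mathbf 0,t\mathbf I)$ is invariant under sign changes and folds to $\rho_t$. Its density with respect to $m$ is therefore $g_t=f_t\circ\kappa$, and it solves $\partial_tg_t=\Delta g_t/2$. Writing $H(t)=H(\rho_t)$, we have
$$
H(t)=\int g_t\ln g_t\,dm,\qquad H'(t)=-\frac12\int\|\nabla\ln g_t\|^2g_t\,dm.\tag{B.5}
$$

**Lower bound.** We use the evolution variational inequality [6]. On a compact connected manifold without boundary and with non-negative Ricci curvature, smooth positive probability solutions $\gamma_t$ of $\partial_t\gamma_t=\Delta\gamma_t$ satisfy
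$$
\frac12\frac{d^+}{dt}W_2^2(\gamma_t,\nu)\le\operatorname{Ent}(\nu)-\operatorname{Ent}(\gamma_t)
$$
for every law $\nu$ with a smooth positive density. Here $\operatorname{Ent}$ is the relative entropy with respect to the normalized volume. With $\nu=m$ and our time scale, this reads
$$
\frac{d^+}{dt}W_2^2(\bar\rho_t,m)\le-H(t).
$$
Hence $\int_\epsilon^\infty H(t)\,dt\le W_2^2(\bar\rho_\epsilon,m)$, and we let $\epsilon\to0$.

**Upper bound.** Replacing $\bar\rho$ by $\bar\rho_\epsilon$ and letting $\epsilon\to0$ at the end, we may assume that $\bar\rho$ has a smooth positive density $g_0$. Fix $L>0$. Let $\mathbf Y_0\sim\bar\rho_L$, let $\mathbf B$ be an independent Brownian motion, and solve
$$
d\mathbf Y_s=\mathbf u_s\,ds+d\mathbf B_s,\qquad\mathbf u_s=\nabla\ln g_{L-s}(\mathbf Y_s),\qquad0\le s\le L.
$$
The density $g_{L-s}$ solves the associated Fokker–Planck equation, so $\mathbf Y_s\sim\bar\rho_{L-s}$.

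The function $\ell=\ln g_{L-s}$ satisfies $\partial_s\ell+\Delta\ell/2+\|\nabla\ell\|^2/2=0$. Taking the gradient gives
$$
(\partial_s+\Delta/2+\nabla\ell\cdot\nabla)\nabla\ell=\mathbf 0.
$$
By Itô's formula, $(\mathbf u_s)$ is a bounded martingale. Together with (B.5), this yields, for $s\le s'$,
$$
\mathbb E\langle\mathbf u_s,\mathbf u_{s'}\rangle=\mathbb E\|\mathbf u_s\|^2=-2H'(L-s).
$$

Now $\mathbf Y_L\sim\bar\rho$ and $\mathbf Y_0+\mathbf B_L\sim\bar\rho_{2L}$, and these two points differ by $\int_0^L\mathbf u_s\,ds$. Therefore
$$
\begin{aligned}
W_2^2(\bar\rho,\bar\rho_{2L})&\le\mathbb E\Big\|\int_0^L\mathbf u_s\,ds\Big\|^2=2\int_0^L(L-s)\,\mathbb E\|\mathbf u_s\|^2\,ds\\
&=-4\int_0^LtH'(t)\,dt=4\int_0^LH(t)\,dt-4LH(L)\le4\int_0^\infty H(t)\,dt.
\end{aligned}
$$
Since $\bar\rho_{2L}\to m$ as $L\to\infty$, Theorem 3 follows.

**The corollary.** If $\mu_i=\lambda$, then $\mathbf U_i^{(t)}$ is uniform as well. Hence $I_t(S)=H((\mu_S)_t)$, while $T_1(S)=T_2(S)=W_2^2(\mu_S,\lambda)$. Theorem 3 gives the first assertion. For the second, apply (5) to $\mathbf U^{(t)}$, integrate over $t$, and use the first assertion on both sides. ∎

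## Appendix C. Proof of Theorem 4

The argument is a matrix counterpart of the linear interpolation used in [17]. Write $\mathbf A=\mathbf A_0+\mathbf E$, where $\mathbf A_0$ is the block diagonal part of $\mathbf A$, and put
$$
\mathbf K_\sigma=(\mathbf A_0+\sigma^2\mathbf I)^{-1/2}\,\mathbf E\,(\mathbf A_0+\sigma^2\mathbf I)^{-1/2},\qquad Q=\int_0^\infty\|\mathbf K_\sigma\|_{\mathrm F}^2\,d\sigma.
$$
The diagonal blocks of $\mathbf K_\sigma$ vanish. For $S=\{i,j\}$, the integrand in (6) is
$$
-\ln\det\big(\mathbf I-\mathbf K_{\sigma,ij}\mathbf K_{\sigma,ij}^{\mathrm T}\big)\ge\|\mathbf K_{\sigma,ij}\|_{\mathrm F}^2.
$$
Summing over all pairs gives
$$
\sum_{i<j}T_r^{\mathrm G}(ij)\ge Q/\pi.\tag{C.1}
$$

For $S=[k]$, the integrand in (6) is $-\ln\det(\mathbf I+\mathbf K_\sigma)$. Since $\operatorname{tr}(\mathbf K_\sigma)=0$, Taylor's formula gives
$$
-\ln\det(\mathbf I+\mathbf K_\sigma)=\int_0^1(1-t)\operatorname{tr}\Big[\big\{(\mathbf A_0+t\mathbf E+\sigma^2\mathbf I)^{-1}\mathbf E\big\}^2\Big]\,dt.
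$$
We have $\mathbf A_0+t\mathbf E=(1-t)\mathbf A_0+t\mathbf A\succeq(1-t)\mathbf A_0$. Also, $\mathbf 0\preceq\mathbf M\preceq\mathbf M'$ implies
$$
\operatorname{tr}(\mathbf M\mathbf E\mathbf M\mathbf E)\le\operatorname{tr}(\mathbf M'\mathbf E\mathbf M\mathbf E)\le\operatorname{tr}(\mathbf M'\mathbf E\mathbf M'\mathbf E).
$$
Using these two facts and substituting $\sigma=\sqrt{1-t}\,\sigma'$, we find
$$
\int_0^\infty\operatorname{tr}\Big[\big\{(\mathbf A_0+t\mathbf E+\sigma^2\mathbf I)^{-1}\mathbf E\big\}^2\Big]\,d\sigma\le(1-t)^{-3/2}Q.
$$
By Tonelli's theorem,
$$
T_r^{\mathrm G}([k])\le\frac{2Q}\pi\int_0^1(1-t)^{-1/2}\,dt=\frac{4Q}\pi.
$$
Combined with (C.1), this proves the inequality.

For sharpness, take all $d_i=1$ and all correlations equal to $\varrho=-1/(k-1)$, so that $\mathbf A=\mathbf R$ for both values of $r$. The eigenvalues are $0$ and $k/(k-1)$, the latter with multiplicity $k-1$. As $k\to\infty$,
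$$
T^{\mathrm G}_r([k])=2\big\{k-\sqrt{k(k-1)}\big\}\to1,\qquad\sum_{i<j}T_r^{\mathrm G}(ij)=k(k-1)\big(2-\sqrt{1+\varrho}-\sqrt{1-\varrho}\big)\to\frac14.
$$
Hence the constant $4$ cannot be lowered. ∎
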